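# Uniformly Shortest Confidence Sets and a Converse to the Gleser–Hwang Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In some statistical models, among them Hedges' model for publication bias, no confidence set is almost surely bounded. The Gleser–Hwang theorem detects such models, but says nothing when its condition fails. We show that every model of finite combinatorial dimension $d$ has a confidence set that is uniformly shortest up to a factor in the sample size. Given of the order of $dn\log n$ observations, its diameter has a lighter upper tail than that of any confidence set based on $n$ observations, for all functionals and all true distributions at once. This order cannot be improved, and no smoothness, compactness, or identifiability is assumed. We also give necessary and sufficient conditions for confidence sets of finite diameter, and of finite expected diameter, to exist. Finally, we settle the question of boundedness for the probit and one-parameter selection functions used in meta-analysis.

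## 1 Introduction

The least one can ask of a confidence interval is that it be bounded. Sometimes even this is too much. Bahadur and Savage (1956) proved so for the non-parametric mean, Gleser and Hwang (1987) for errors-in-variables models, and Dufour (1997) for weak instruments. Moss (2022) generalized the Gleser–Hwang theorem and added the publication bias model of Hedges (1992) to the list. He suggested that his result probably does not extend to continuous selection functions.

These theorems give sufficient conditions for failure, as does the convexified version of Bertanha and Moreira (2020). They do not tell a researcher who changes the model whether the change has helped. Is there now a bounded confidence set? Is there one of finite expected length? How short can it be? The classical optimality theory gives no general answer. Uniformly most accurate sets (Neyman, 1937) exist only in special models, and the optimal set of Pratt (1961) is tailored to one guess of the true distribution.

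The purpose of this paper is to answer these questions for a class of models that includes all those given by elementary formulas. Our main result, Theorem 3, says that one confidence set competes with all the tailored ones simultaneously, at a price in sample size that Theorem 6 shows to be sharp. Theorems 7, 9, and 10 are converses to the Gleser–Hwang theorem. Theorems 11 and 12 treat publication bias.

The closest earlier work concerns density estimation. Our construction applies the minimum distance idea of Yatracos (1985) to blocks of observations. Hellinger guarantees under Vapnik–Chervonenkis (VC) conditions are due to Baraud, Birgé, and Sart (2017) and, for minimum distance estimators, to Compton and Li (2026). Combined with the modulus of continuity of Donoho and Liu (1991), such guarantees control the diameter of a confidence set outside an event of small probability. But boundedness and expected length depend on what happens on that event. What is new here is the control of the entire upper tail.

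## 2 Selection models for publication bias

In a random effects meta-analysis, study $i$ estimates the mean effect $\theta_0$ by a normal variable $x_i$ with variance $\sigma_i^2+\tau^2$. The standard error $\sigma_i$ is known and the heterogeneity $\tau\ge0$ is not. A *selection model* assumes that the study is published with probability $w(z_i)$, where $z_i=x_i/\sigma_i$. The published $z_1,\ldots,z_N$ are then independent, with densities proportional to

$$
w(z)\exp(a_iz-b_iz^2/2),\qquad b_i=\frac{\sigma_i^2}{\sigma_i^2+\tau^2},\quad a_i=\frac{b_i\theta_0}{\sigma_i}.\tag{2.1}
$$

Selection acts through the one-sided *p*-value $u=\Phi(-z)$, so $w$ is non-decreasing.

Hedges (1992) takes $w$ to be a step function with unknown heights. Moss (2022) names two continuous alternatives. The first is the probit function $w(z)=\Phi(\xi_0+\xi_1z)$, $\xi_1>0$, of Copas (2013). The second consists of the one-parameter functions of Preston, Ashby, and Smyth (2004),

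$$
w(z)=H\{\xi\,\Phi(-z)^\gamma\},\qquad \xi\ge0.\tag{2.2}
$$

Here $H(y)=e^{-y}$ gives the negative exponential ($\gamma=1$) and half-normal ($\gamma=2$) functions, while $H(y)=2/(1+e^y)$ with $\gamma=1$ gives the logistic function. We return to these models at the end of Section 4.

## 3 Confidence sets of minimal diameter

Let $\mathcal P$ be a family of densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space. We write $P$ for the distribution with density $p$, $P^n$ and $p^n$ for $n$-fold products, and $\operatorname{TV}$ for total variation distance. Observations are independent and identically distributed unless we say otherwise.

A *confidence set of level* $\alpha$ is a data-dependent $C\subseteq\mathcal P$ that misses the true distribution with probability at most $\alpha$. A *functional* is any map $\theta$ from $\mathcal P$ to a metric space, whose distance we write as $|\cdot-\cdot|$. Confidence sets for $\theta$ are defined in the same way, and the image $\theta(C)$ is one of them. The same density may occur under several indices, so $\theta$ need not be identified. The empty set has diameter zero.

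We assume that the densities are indexed by a Borel subset of a Polish space and are jointly Borel. This makes the suprema over classes of sets below universally measurable. A competing confidence set may be randomized, and its coverage events and diameter are assumed measurable. Upper bounds for the sets we construct hold in outer probability.

**Definition 1.** The model $\mathcal P$ has *dimension at most* $d$, where $d\geq1$, if the sets

$$
\{(x,t):q(x)>e^{st}p(x)\},\qquad p,q\in\mathcal P,\ s>0,
$$

where $t$ is real, form a class of VC dimension at most $d$.

**Example 2.** Call a function *elementary* if it is built by finitely many arithmetic operations, applications of $\exp$, $\log$, and $\Phi$, and case distinctions by inequalities. Suppose that $p_\vartheta(x)\propto g(x,\vartheta)$, where $g$ is elementary and $\vartheta$ ranges over any Borel subset of $\mathbb R^m$.

Elementary functions are definable in an o-minimal structure (Wilkie, 1999). In such a structure, a definable family of sets with $l$ real parameters picks out $O(M^l)$ subsets of any $M$ points (Aschenbrenner et al., 2016, Theorem 1.1). Treating the normalizing constants as free parameters, we see that the model has finite dimension.

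This covers Fieller's problem, Gaussian errors-in-variables models, and normal mixtures with a given number of components. It covers the step and probit selection models when $\sigma_i$ is drawn from a known distribution and regarded as part of the observation. It covers (2.2) too when that distribution has finite support.

**Theorem 3 (Uniformly shortest confidence sets).** *Let $0<\alpha<1/2$ and $0<\lambda<1-2\alpha$. There is a constant $K$, depending only on $\alpha$ and $\lambda$, with the following property. If $\mathcal P$ has dimension at most $d$ and*

$$
N\ge Kdn\log(2n),
$$

*there is a confidence set $C$ of level $\alpha$, based on $N$ observations, that satisfies (i)–(iii).*

*(i) Let $\theta$ be any functional and $C'$ any confidence set for $\theta$ of level $\alpha$ based on $n$ observations. For all $P\in\mathcal P$ and $r\ge0$,*

$$
P^N\{\operatorname{diam}\theta(C)>r\}\le P^n\{\operatorname{diam}C'>r\}
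$$

*whenever the right-hand side is at most $\lambda$.*

*(ii) Let $C'\subseteq\mathcal P$ be any confidence set of level $\alpha$ based on $n$ observations. For all $P\in\mathcal P$ and $\mathcal Q\subseteq\mathcal P$,*

$$
P^N(C\cap\mathcal Q\neq\emptyset)\le\sup_{Q\in\mathcal Q}P^n(Q\in C')
$$

*whenever the right-hand side is at most $\lambda$.*

*(iii) Any two members $Q_1,Q_2$ of $C$ satisfy $\operatorname{TV}(Q_1^n,Q_2^n)\le1/3$.*

The competitor may be designed with knowledge of $\theta$, $P$, and $r$, while $C$ depends on none of them. Both inequalities hold without restriction if their right-hand sides are divided by $\lambda$. Take $\alpha=0.05$ and $\lambda=0.8$, for instance. Then the expected diameter of $\theta(C)$, each of its other positive moments, and its probability of being infinite are at most $1.25$ times those of any competitor.

To construct $C$, split the sample into blocks of $n$ observations. By the Neyman–Pearson lemma, no competitor can separate two distributions better than a likelihood ratio region on one block does. We keep those $Q$ that predict the frequencies of all such regions correctly, after replacing the regions by a class of small VC dimension. The next two lemmas are proved in the appendix, where we also state the standard results we use.

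**Lemma 4.** *Let $\mathcal P$ have dimension at most $d$ and let $0<\delta\le1/4$. There is a class $\mathcal B$ of sets of blocks, of VC dimension at most $K_\delta d\log(2n)$, with the following property. For all $p,q\in\mathcal P$, $h\ge\delta$, and $t\in\{0,h\}$, some $B\in\mathcal B$ satisfies*

$$
B\subseteq\{q^n>e^tp^n\},\qquad Q^n(\{q^n>e^{t+h}p^n\}\setminus B)\le\delta.
$$

*The constant $K_\delta$ depends only on $\delta$.*

The second lemma is a variant of the double sampling bound for $\epsilon$-nets (Haussler & Welzl, 1987; Komlós, Pach, & Woeginger, 1992). Its point is that the bound can tend to zero with $\epsilon$ while the sample size stays fixed.

**Lemma 5.** *Let $Y_1,\ldots,Y_k$ be independent with distribution $F$, and let $\mathcal B$ pick out at most $S(M)$ subsets of any $M$ or fewer points. Let $0<\epsilon\le1/2$ and $1\le j\le k$. The probability that some $B\in\mathcal B$ with $F(B)\le\epsilon$ contains at least $j$ of the $Y_i$ is at most*

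$$
2\binom kj S(\lfloor j/\epsilon\rfloor)(4\epsilon)^j.
$$

*Proof of Theorem 3.* Put

$$
\eta=\frac{1-2\alpha-\lambda}{3},\qquad\delta=\frac\eta4,\qquad\beta_0=\Big(\frac{\eta}{8e^2}\Big)^{16}.
$$

Take $\mathcal B$ from Lemma 4, and let $V=\lceil K_\delta d\log(2n)\rceil$. Let $\hat F$ be the empirical distribution of $k=\lfloor N/n\rfloor$ disjoint blocks, and define

$$
C=\{Q\in\mathcal P:|\hat F(B)-Q^n(B)|\le\delta\text{ for all }B\in\mathcal B\}.\tag{3.1}
$$

Choose $K$ so large that $\eta k\ge16V$ and, by the VC inequality,

$$
P^N(P\notin C)\le8(ek/V)^Ve^{-k\delta^2/32}\le\min(\alpha,\beta_0).\tag{3.2}
$$

Both requirements hold once $k/V$ exceeds a constant depending only on $\alpha$ and $\lambda$. Thus $C$ has level $\alpha$.

Let $Q_1,Q_2\in C$, and take $B$ from Lemma 4 with $q=q_1$, $p=q_2$, $t=0$, and $h=\delta$. The distance $\operatorname{TV}(Q_1^n,Q_2^n)$ is the integral of $q_1^n-q_2^n$ over $\{q_1^n>q_2^n\}$. The set $B$ contributes at most $2\delta$, by (3.1). The set $\{q_1^n>e^\delta q_2^n\}\setminus B$ contributes at most $\delta$, and the remainder at most $1-e^{-\delta}\le\delta$. Hence

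$$
\operatorname{TV}(Q_1^n,Q_2^n)\le\eta,\tag{3.3}
$$

which proves (iii).

Now fix $P$. For $0\le\beta\le\lambda$, let $\mathcal Q_\beta$ consist of those $Q$ for which some test $\varphi$ on one block satisfies $Q^n\varphi\ge\lambda+2\eta$ and $P^n\varphi\le\beta$. We claim that

$$
P^N(C\cap\mathcal Q_\beta\ne\emptyset)\le\beta.\tag{3.4}
$$

Every $Q\in\mathcal Q_\beta$ has $\operatorname{TV}(P^n,Q^n)\ge2\eta$. By (3.3), $C$ can meet $\mathcal Q_\beta$ only if $P\notin C$. So (3.2) proves the claim for $\beta\ge\beta_0$.

Suppose that $0<\beta<\beta_0$, and put $\epsilon=e^{-h}=\beta^{1/4}$. Then $h\ge1$. If $Q\in\mathcal Q_\beta$ and $\varphi$ is its test,

$$
Q^n(q^n>e^{2h}p^n)\ge Q^n\varphi-e^{2h}P^n\varphi\ge2\eta-\beta^{1/2}\ge3\eta/2.
$$

Lemma 4 with $t=h$ gives $B\in\mathcal B$ with $P^n(B)\le\epsilon$ and $Q^n(B)\ge3\eta/2-\delta$. If $Q$ also belongs to $C$, then $\hat F(B)\ge\eta$, so $B$ contains at least $j=\lceil\eta k\rceil\ge16V$ blocks.

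We bound the probability that such a $B$ exists by Lemma 5. We have $\binom kj\le(e/\eta)^j$, and Sauer's lemma gives

$$
S(\lfloor j/\epsilon\rfloor)\le(ej/V)^V\epsilon^{-V}\le e^j\epsilon^{-j/2}.
$$

The probability is therefore at most

$$
(8e^2\epsilon^{1/2}/\eta)^j\le\epsilon^{j/4}=\beta^{j/16}\le\beta.
$$

Since $\mathcal Q_0\subseteq\mathcal Q_\beta$ for all $\beta>0$, the case $\beta=0$ follows too. This proves (3.4).

For (ii), let $\beta$ be the right-hand side. For $Q\in\mathcal Q$, let $\varphi$ be the conditional probability that $Q\in C'$ given the data. This test shows that $Q\in\mathcal Q_\beta$, and (3.4) applies.

For (i), let $\varphi$ be the conditional probability that $\operatorname{diam}C'>r$, and let $\beta=P^n\varphi$. If $\operatorname{diam}\theta(C)>r$, there are $Q_1,Q_2\in C$ with $|\theta(Q_1)-\theta(Q_2)|>r$. By (3.3), the set $C'$ covers both values with $Q_1^n$-probability at least $1-2\alpha-\eta=\lambda+2\eta$. Hence $Q_1\in\mathcal Q_\beta$, and (3.4) applies again. ∎

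The sample size in Theorem 3 has the right order in $d$ and $n$ jointly. This is so even if we care about a single functional and ask only for boundedness. The proof is in the appendix.

**Theorem 6.** *Let $0<\alpha<1/2$. There are $c>0$ and $n_0$ such that, for every $d\ge1$, some model of dimension at most $32d$ and some real functional $\theta$ have the following property. Let $n\ge n_0$ and $N\le cdn\log n$. For every confidence set $C$ for $\theta$ of level $\alpha$ based on $N$ observations, there are a $P\in\mathcal P$ and a confidence set $C'$ of level $\alpha$ based on $n$ observations such that*

$$
P^N(\operatorname{diam}C=\infty)>0,\qquad P^n(\operatorname{diam}C'>r)=0\text{ for some finite }r.
$$

## 4 Confidence sets of finite diameter

Gleser and Hwang (1987) stated their theorem as the non-existence of confidence sets of finite expected diameter. Theorem 3 yields a necessary and sufficient condition, which involves only one observation.

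**Theorem 7.** *Let $\mathcal P$ have finite dimension, let $\theta$ be a functional, and let $0<\alpha<1/2$. The following are equivalent.*

*(i) For some sample size, a confidence set for $\theta$ of level $\alpha$ has finite expected diameter under every $P\in\mathcal P$.*

*(ii) There is an $\epsilon\in(0,1)$ such that, for every $P\in\mathcal P$, all $r$ beyond some $r_0(P)$, and all $Q,Q'\in\mathcal P$,*

$$
\operatorname{TV}(Q,Q')\le\epsilon\ \text{ and }\ |\theta(Q)-\theta(Q')|>r\quad\Longrightarrow\quad Q(q>r^\epsilon p)\ge\epsilon.
$$

*If they fail, then for every confidence set and every $s>0$, the $s$th moment of the diameter is infinite under some $P$.*

*Proof.* Suppose that (ii) fails, and let $C$ be a confidence set for $\theta$ based on $N$ observations. Choose $\epsilon$ with $N\epsilon<\min(s,1/2-\alpha)$. There is a $P$ for which the implication is violated at arbitrarily large $r$. For a violating pair, $C$ covers both values with $Q^N$-probability at least $1-2\alpha-N\epsilon$. Moreover, $p^N\ge r^{-N\epsilon}q^N$ outside an event of $Q^N$-probability at most $N\epsilon$. Therefore

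$$
r^sP^N(\operatorname{diam}C>r)\ge r^{s-N\epsilon}(1-2\alpha-2N\epsilon),
$$

which is unbounded. So the $s$th moment is infinite.

Suppose that (ii) holds, and put $l=\lceil2/\epsilon\rceil$. Choose $n\ge4/\epsilon^2$ with $\Pr\{\operatorname{Bin}(n,\epsilon)<l\}\le\alpha$, and take $C$ from Theorem 3. By Hoeffding's inequality, $\operatorname{TV}(Q_1,Q_2)>\epsilon$ implies $\operatorname{TV}(Q_1^n,Q_2^n)\ge1-2e^{-2}>1/3$. So any two members of $C$ are within $\epsilon$ of each other.

Fix $P$ and a large $r$. If $\operatorname{diam}\theta(C)>r$, then $C$ meets $\mathcal Q=\{Q:Q(q>r^\epsilon p)\ge\epsilon\}$. Let $C'$ exclude $Q$ exactly when $Q\in\mathcal Q$ and fewer than $l$ of $n$ observations satisfy $q>r^\epsilon p$. This set has level $\alpha$. Since $P(q>r^\epsilon p)\le r^{-\epsilon}$, we have $P^n(Q\in C')\le2^nr^{-2}$ for $Q\in\mathcal Q$. Theorem 3(ii) gives $P^N\{\operatorname{diam}\theta(C)>r\}\le2^nr^{-2}$ for large $r$, which proves (i). ∎

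For almost sure boundedness we can be much more precise about the sample size. Following Moss (2022), let $\|\cdot\|:\mathcal P\to[0,\infty)$ be any *size function*, such as $\|P\|=|\theta(P)|$ for a real functional. Call $C$ *bounded* if $\sup_{Q\in C}\|Q\|$ is finite with probability one under every $P$. From now on, assume that $\mathcal P$ contains an everywhere positive density $p_0$. Boundedness under $P_0$ then implies boundedness under every $P$.

**Definition 8.** The *residual mass* $\kappa$ is the supremum of $\int p^\star d\mu$ over all almost everywhere limits $p^\star$ of sequences $p_j\in\mathcal P$ with $\|P_j\|\to\infty$.

Let $\mathcal K_r$ be the convex hull of $\{p^N:\|P\|\ge r\}$. The *critical level* $\alpha_N$ is the supremum of $\int g\,d\mu^N$ over all almost everywhere limits $g$ of sequences $g_j\in\mathcal K_j$. An empty supremum is zero.

The Gleser–Hwang condition, in the form given by Moss, requires some $p^\star$ to be a probability density, and so implies $\kappa=1$. Our first converse holds with no assumption on the dimension. It is an analogue of the Kraft–Le Cam characterization of testable hypotheses (Kraft, 1955; Larsson, Ramdas, & Ruf, 2026), and uses the same minimax argument.

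**Theorem 9.** *If $\alpha<\alpha_N$, no confidence set of level $\alpha$ based on $N$ observations is bounded. If $\alpha>\alpha_N$, a bounded one exists.*

Mixtures of product densities are hard to work with. The next theorem shows that the mixing can be ignored, at the cost of a fixed number of observations.

**Theorem 10 (Converse Gleser–Hwang theorem).** *Suppose there are a constant $K_0$ and an integer $v$ such that, for each $t>0$, the sets $\{p>t\}$, $p\in\mathcal P$, pick out at most $K_0M^v$ subsets of any $M$ points. Then*

$$
\kappa^N\le\alpha_N\le\Pr\{\operatorname{Bin}(N,1-\kappa)\le v\}.
$$

*Consequently, for any $\alpha\in(0,1)$, a bounded confidence set exists at some sample size if and only if $\kappa<1$. If $\kappa=0$, then $v+1$ observations suffice at every level.*

Both proofs are in the appendix. The models of Example 2 satisfy the assumption with $v=m+1$. Families of unimodal densities on the line satisfy it with $v=2$.

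As an illustration, consider the mean of a mixture of two normal distributions, with all five parameters unknown and both weights at least $\epsilon$. If the mean diverges, the density of one component tends to zero along a subsequence, while the other component may stay fixed. So $\kappa=1-\epsilon$. For $\alpha<1/2$, the number of observations needed for a bounded confidence set is therefore of exact order $\epsilon^{-1}\log(1/\alpha)$. A recent lower bound of the same exponential form, for the center of a symmetric distribution, is given by Zinovev (2026).

We now return to the selection model (2.1), with arbitrary fixed $\sigma_1,\ldots,\sigma_N$ and size $|\theta_0|$. Here the answers are explicit at every sample size. The proofs are in the appendix.

**Theorem 11.** *Let $w$ range over a family $\mathcal W$ of non-decreasing functions with values in $(0,1]$, and assume that $\inf_{w\in\mathcal W}w(z_0)>0$ for some $z_0$. Let $N\ge1$ and $0<\alpha<1$. There is no bounded confidence set for $\theta_0$ if and only if some pointwise limit $w^\star$ of a sequence in $\mathcal W$ satisfies*

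$$
w^\star(z)=O(e^{cz})\quad\text{as }z\to-\infty,\text{ for some }c>0.
$$

Letting the lowest step of Hedges' model tend to zero, we recover the theorem of Moss for $\theta_0$. But what matters is the decay of $w$, not its jumps. A single probit function satisfies the condition, so the probit model has no bounded confidence set even when $\xi_0$ and $\xi_1$ are known. As all its distributions are equivalent, the same is true when they are unknown.

The functions (2.2) with unknown $\xi$ are not covered by Theorem 11, and they behave in a third way.

**Theorem 12.** *Consider the selection model (2.2) with $\theta_0$, $\tau$, and $\xi$ unknown. Let $N\ge1$ and $0<\alpha<1/2$, and put*

$$
\nu=\frac1\gamma\sum_{i=1}^N\frac{\sigma_i^2}{\sigma_i^2+\tau^2}.
$$

*Every confidence set $C$ for $\theta_0$ of level $\alpha$ satisfies*

$$
P(\operatorname{diam}C>r)\ge r^{-\nu+o(1)}\qquad(r\to\infty)
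$$

*at every parameter value. There is a confidence interval of level $\alpha$ that is always bounded and attains equality at every parameter value.*

So the expected diameter can be made finite wherever $\nu>1$, and must be infinite wherever $\nu<1$. With equal standard errors, $\nu=N(1-I^2)/\gamma$, where $I^2=\tau^2/(\sigma^2+\tau^2)$. Infinite expected length has previously been found for intervals based on a truncated normal with known variance (Kivaranovic & Leeb, 2021). Table 1 collects the conclusions.

**Table 1.** Existence of confidence sets for $\theta_0$, for any number of studies.

| Selection function | Bounded | Finite expected diameter at every parameter value |
|---|---|---|
| Step, unknown heights (Moss, 2022) | No | No |
| Probit, known or unknown | No | No |
| Negative exponential, half-normal, or logistic, with $\xi$ unknown | Yes | No |

## 5 Remarks

The logarithm in Theorem 3 is not needed for subfamilies of a $d$-parameter exponential family. There the sets $\{q^n>e^tp^n\}$ are half-spaces in the sufficient statistic, and they can serve as $\mathcal B$ with $V=d+1$.

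Theorem 3 describes what is possible, and is not yet a practical method. Its constant is large, and we have no efficient way of computing (3.1). Our results also leave two boundary cases undecided, namely $\alpha=\alpha_N$ in Theorem 9 and the expected diameter at $\nu=1$ in Theorem 12.

## Appendix

We use the following standard results.

- A class of VC dimension at most $V$ picks out at most $S(M)=(eM/V)^V$ subsets of $M\ge V$ points (Sauer's lemma). For $k$ independent observations, $\Pr\{\sup_B|\hat F(B)-F(B)|>\delta\}\le8S(k)e^{-k\delta^2/32}$ (the VC inequality). See Devroye, Györfi, and Lugosi (1996, Chapters 12 and 13).
- The indicators of a VC class are totally bounded in $L^1(F)$ for every probability measure $F$ (Dudley, 1978).
- For non-negative measurable functions $g_j$ on a probability space, there are $\tilde g_j\in\operatorname{conv}(g_j,g_{j+1},\ldots)$ that converge almost surely in $[0,\infty]$ (Delbaen & Schachermayer, 1994, Lemma A1.1).
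- If a real function on a product of two convex sets is affine in each argument, and is continuous in the first, which ranges over a compact set, then $\min\sup=\sup\min$ (Fan, 1953).

*Proof of Lemma 4.* Put $L=\lceil(n/\delta)\log(n/\delta)\rceil$, so that $L\ge n$. Given $p,q,h,t$, let $s=h/n$. Define $f(x)$ as the largest integer $l\in[-L,nL]$ with $q(x)>e^{sl}p(x)$, or $-\infty$ if there is none. Let

$$
B=\Big\{(x_1,\ldots,x_n):\sum_if(x_i)\ge t/s\Big\},
$$

and note that $t/s$ is $0$ or $n$. Let $\mathcal B$ consist of all such sets. Multiplying the inequalities that define $f(x_i)$ shows that $B\subseteq\{q^n>e^tp^n\}$.

We have $Q(f=-\infty)=Q(q\le e^{-sL}p)\le e^{-sL}\le\delta/n$. It therefore suffices to show that a block belongs to $B$ if $q^n>e^{t+h}p^n$ and all $f(x_i)$ are finite. If some $f(x_i)=nL$, the sum is at least $nL-(n-1)L\ge n$. Otherwise $q(x_i)\le e^{sf(x_i)+s}p(x_i)$ for all $i$, so

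$$
e^{t+h}p^n<q^n\le\exp\Big\{s\sum_if(x_i)+h\Big\}p^n,
$$

and the sum exceeds $t/s$.

Suppose that $\mathcal B$ shatters $V\ge d$ blocks. Which of them belong to $B$ is determined by $t/s$ and by the trace of $\{(x,l):q(x)>e^{sl}p(x)\}$ on at most $VT$ fixed points, where $T=n\{(n+1)L+1\}$. Sauer's lemma gives $2^V\le2(eVT/d)^d$, and hence $2^{V/d}\le2eT(V/d)$. So $V/d$ is at most an absolute constant times $\log(2T)$, which is at most $K_\delta\log(2n)$. ∎

*Proof of Lemma 5.* Let $E$ be the event that some $B$ with $F(B)\le\epsilon$ contains $Y_1,\ldots,Y_j$. The probability we seek is at most $\binom kj\Pr(E)$. Extend these $j$ observations to an independent sample of size $M=j+\lfloor j/(2\epsilon)\rfloor$. Then $\max\{2j,j/(2\epsilon)\}\le M\le j/\epsilon$.

Let $E'$ be the event that $\{1,\ldots,j\}$ is contained in a trace $\{i\le M:Y_i\in B\}$ with at most $2j$ elements. Given $Y_1,\ldots,Y_j$ in $E$, fix a set $B$ that witnesses $E$. The expected number of new points in $B$ is at most $j/2$, so with probability at least $1/2$ there are at most $j$. Hence $\Pr(E)\le2\Pr(E')$.

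At most $S(M)\binom{2j}j$ sets of $j$ indices are contained in a trace with at most $2j$ elements. By exchangeability,

$$
\Pr(E')\le S(M)\binom{2j}j\Big/\binom Mj\le S(M)(2j/M)^j\le S(M)(4\epsilon)^j.\qquad∎
$$

*Proof of Theorem 6.* Let $P_A$ be uniform on $[0,1)\setminus A$, where $A$ is a union of at most $d$ intervals of total length $|A|\in(0,1/2]$. Put $\theta(P_A)=1/|A|$. A set in Definition 1 is determined by two such unions and a threshold for $t$. These sets therefore pick out at most $\{eM/(2d)\}^{4d}(M+1)$ subsets of $M\geq 2d$ points. This is less than $2^M$ at $M=32d$, which bounds the dimension.

Let $m=\lfloor n/\{2\log(1/\alpha)\}\rfloor$, and take $n_0$ so large that $4m^{-1/2}<1-2\alpha$. For any $A$ with $|A|=1/m$, let $C'=[2,2m]$ if none of $n$ observations falls in $A$, and $C'=[2,\infty)$ otherwise. If $\theta(Q)>2m$, then $Q(A)\ge1/(2m)$, and $C'$ misses with probability at most $e^{-n/(2m)}\le\alpha$. So $C'$ has level $\alpha$, and its diameter is at most $2m$ almost surely under $P_A$.

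Let $U$ be uniform on $[0,1)$. Arbitrarily close to $U$ in total variation there are pairs of distributions whose values of $\theta$ are arbitrarily far apart. Hence $U^N(\operatorname{diam}C>r)\ge1-2\alpha$ for every $r$, and

$$
U^N(\operatorname{diam}C=\infty)\ge1-2\alpha.
$$

Divide $[0,1)$ into $md$ equal cells, and let $W$ be the number of empty cells. Choose $c$ so that $N\le(md/4)\log m$. Under $U^N$,

$$
EW=md\{1-1/(md)\}^N\ge md\,e^{-2N/(md)}\ge dm^{1/2}.
$$

The indicators of emptiness are negatively correlated, so $\operatorname{Var}W\le EW$. Chebyshev's inequality gives $U^N(W<d)\le4m^{-1/2}<1-2\alpha$.

Thus, for some union $A$ of $d$ cells, it has positive $U^N$-probability that $A$ is empty and $\operatorname{diam}C=\infty$. Since $P_A^N$ is $U^N$ conditioned on $A$ being empty, $P=P_A$ has the required properties. ∎

*Proof of Theorem 9.* Suppose that $C$ is bounded and has level $\alpha$. Let $\psi_r$ be the conditional probability that $\sup_{Q\in C}\|Q\|<r$ given the data. Then $\psi_r\uparrow1$ almost everywhere. Coverage implies $\int\psi_rg_j\,d\mu^N\le\alpha$ for $g_j\in\mathcal K_j$ and $j\ge r$. If $g_j\to g$ almost everywhere, Fatou's lemma and monotone convergence give $\int g\,d\mu^N\le\alpha$. Hence $\alpha_N\le\alpha$.

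Conversely, let $\alpha_N<\alpha'<\alpha$. We may assume that the size function is unbounded. For $t>0$, define the concave functional

$$
J_t(g)=\int\min(g,tp_0^N)\,d\mu^N=\min_{0\le\varphi\le1}\Big\{\int(1-\varphi)g\,d\mu^N+tP_0^N\varphi\Big\}.
$$

There is an $r$ such that $J_t\le\alpha'$ on $\mathcal K_r$. Otherwise, choose $g_j\in\mathcal K_j$ with $J_t(g_j)>\alpha'$. Suitable forward convex combinations $\tilde g_j\in\mathcal K_j$ converge almost everywhere to some $g$. Concavity and dominated convergence then give $\int g\,d\mu^N\ge J_t(g)\ge\alpha'$, a contradiction.

Apply this with $t=2^l$ for $l=1,2,\ldots$. The set of tests is weak\* compact, so the minimax theorem gives numbers $r_l\uparrow\infty$ and tests $\varphi_l$ with

$$
Q^N(1-\varphi_l)+2^lP_0^N\varphi_l\le\alpha'\qquad\text{whenever }\|Q\|\ge r_l.
$$

Let $C$ contain all $Q$ with $\|Q\|<r_1$. Let it contain those with $r_l\le\|Q\|<r_{l+1}$ exactly when $\varphi_l>1-\alpha'/\alpha$. By Markov's inequality, $C$ has level $\alpha$ and $P_0^N(\varphi_l>1-\alpha'/\alpha)=O(2^{-l})$. By the Borel–Cantelli lemma, $C$ is bounded. ∎

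*Proof of Theorem 10.* If $p_j\to p^\star$ almost everywhere, their $N$-fold products converge too. This proves the lower bound.

For the upper bound, we first note that every sequence $p_j\in\mathcal P$ has an almost everywhere convergent subsequence. For each rational $t>0$, the indicators of $\{p_j>t\}$ are totally bounded in $L^1(P_0)$. A diagonal argument gives a subsequence along which they converge almost everywhere for all such $t$, and then $p_j$ converges as well.

Let $\Pr\{\operatorname{Bin}(N,1-\kappa)\le v\}<\alpha<1$. By Theorem 9, it suffices to construct a bounded confidence set of level $\alpha$. Note that $N>v$, and choose $\kappa'\in(\kappa,1)$ with $\Pr\{\operatorname{Bin}(N,1-\kappa')\le v\}\le\alpha$.

Since $\mu(q>t)\le1/t$, we can choose numbers $t_l$ and sets $A_l$ of finite $\mu$-measure such that

$$
B_l(q)=\{q>t_l\}\cup A_l^c\quad\text{satisfies}\quad P_0\{B_l(q)\}\le2^{-l}\quad\text{for all }q\in\mathcal P.
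$$

We have $1-Q\{B_l(q)\}\le\int_{A_l}\min(q,t_l)\,d\mu$. By the subsequence property and dominated convergence, the limit superior of this integral as $\|Q\|\to\infty$ is at most $\kappa$. So there are $r_l\uparrow\infty$ with $Q\{B_l(q)\}\ge1-\kappa'$ whenever $\|Q\|\ge r_l$.

Let $C$ contain all $Q$ with $\|Q\|<r_1$. If $r_l\le\|Q\|<r_{l+1}$, let it contain $Q$ exactly when at least $v+1$ observations fall in $B_l(q)$. This set has level $\alpha$. By Lemma 5, the $P_0^N$-probability that it contains any $Q$ from the $l$th group is at most

$$
2\binom N{v+1}K_0\{(v+1)2^l\}^v(4\cdot2^{-l})^{v+1}=O(2^{-l}).
$$

The Borel–Cantelli lemma shows that $C$ is bounded. ∎

*Proof of Theorem 11.* Suppose that such a $w^\star$ exists. We follow the likelihood ridge used by Moss (2022). Choose $c'>0$ with $c'\max_i\sigma_i<c$, put $\theta_0=-c'\tau^2$, and let $\tau\to\infty$. Then $a_i\to-c'\sigma_i$ and $b_i\to0$. By dominated convergence, the density (2.1) with selection function $w^\star$ converges in $L^1$ to the density proportional to $w^\star(z)e^{-c'\sigma_iz}$.

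For fixed $\theta_0$ and $\tau$, the density with selection function $w^\star$ is itself an $L^1$ limit of densities with $w\in\mathcal W$. So there are joint densities in the model, with $|\theta_0|\to\infty$, that converge almost everywhere to a probability density. Regard the whole meta-analysis as one observation. Its critical level is one, and Theorem 9 applies.

Now suppose that no such $w^\star$ exists. Let $F_Q$ be the distribution function of $|z_1|$ under $Q$. We claim that $F_Q(R)\to0$ as $|\theta_0|\to\infty$, uniformly in $\tau$ and $w$, for every $R>0$. The set $\{Q:F_Q(|z_1|)\ge\alpha\}$, which has level $\alpha$, is then always bounded.

If the claim fails, there is a sequence with $|\theta_0|\to\infty$ and $F_Q(R)\ge\epsilon>0$. Write $a,b$ for $a_1,b_1$, and recall that $b\le1$. Along the sequence,

$$
\int w(z)e^{az-bz^2/2}\,dz\le2Re^{|a|R}/\epsilon.\tag{A.1}
$$

By Helly's theorem we may assume that $w\to w^\star$ pointwise and $a\to a^\star\in[-\infty,\infty]$.

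If $a^\star=\infty$, the integral over $[y,y+1]$ with $y>\max(R,z_0)$ violates (A.1). If $a^\star=-\infty$, the integral over $[-R-2,-R-1]$ shows that $w^\star(-R-2)=0$, so $w^\star$ vanishes on a half-line, which we have excluded.

If $a^\star$ is finite, then $b=\sigma_1a/\theta_0\to0$, and Fatou's lemma shows that $w^\star(z)e^{a^\star z}$ is integrable. This forces $a^\star<0$. By monotonicity,

$$
w^\star(z)e^{a^\star z}/|a^\star|\le\int_z^\infty w^\star(y)e^{a^\star y}\,dy=O(1).
$$

So $w^\star(z)=O(e^{|a^\star|z})$, which we have also excluded. ∎

*Proof of Theorem 12.* Put $G(z)=\Phi(-z)^\gamma$. We use that $e^{-y}\le H(y)\le\min(1,2e^{-y})$, that $\Phi(-z)e^{z^2/2}$ is decreasing, and that $-\log G(R)\sim\gamma R^2/2$.

We begin with the interval. Let $\epsilon=\alpha/N$, and let $K$ denote constants that depend only on $\epsilon$. Fix a study and drop its index. We claim that, for $R\ge1$,

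$$
Q(|z|\le R)\ge\epsilon\quad\Longrightarrow\quad|\theta_0|/\sigma=|a|/b\le KR^3/G(R).\tag{A.2}
$$

Let $g(z)=az-bz^2/2-\xi G(z)$. The function (2.1) lies between $e^g$ and $2e^g$, so the hypothesis gives

$$
\int e^{g(z)}\,dz\le(4R/\epsilon)\exp\{|a|R-\xi G(R)\}.\tag{A.3}
$$

We bound the left-hand side from below in three ways.

First, on $[R+1,R+2]$ we have $G\le G(R)/2$, and hence $g\ge-|a|(R+2)-(R+2)^2/2-\xi G(R)/2$. So (A.3) gives $\xi\le KR^2(1+|a|)/G(R)$.

Second, the whole integral is at least $\exp\{a^2/(2b)-\xi\}$. Together with the first bound, this gives

$$
a^2/b\le KR^2(1+|a|)/G(R).\tag{A.4}
$$

Third, let $L=2+4e^{5/2}/\epsilon$. If both $|a|\le(LR)^{-1}$ and $b\le(LR)^{-2}$, then $g\ge-3/2-\xi G(R)$ on $[R,LR]$, contradicting (A.3). So if $|a|\le(LR)^{-1}$, then $|a|/b\le LR$. If $|a|>(LR)^{-1}$, we divide (A.4) by $|a|$. In both cases (A.2) follows.

Put $R_i=\max(1,|z_i|)$, and take the interval

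$$
|\theta_0|\le K\min_i\sigma_iR_i^3/G(R_i).
$$

By (A.2), it can miss only if some $|z_i|$ lies below its own $\epsilon$-quantile, so it has level $\alpha$. Under a fixed $P$, the selection function lies between $e^{-\xi}$ and $1$. Hence $\log P(|z_i|>R)\sim-b_iR^2/2$. By independence, the diameter exceeds $r$ with probability $\prod_ir^{-b_i/\gamma+o(1)}=r^{-\nu+o(1)}$.

For the lower bound, let $r\to\infty$ and consider the two parameter values

$$
\theta_0=-\tau^2,\qquad\tau^2\in\{r,3r\},\qquad\xi=8r.
$$

Define $R$ by $\xi G(R)=1$, so that $R^2/2\sim\gamma^{-1}\log r$. At either value, $y=z_i-R$ has density proportional to

$$
H\{G(R+y)/G(R)\}\exp\{(a_i-b_iR)y-b_iy^2/2\},\tag{A.5}
$$

where $a_i-b_iR\to-\sigma_i$ and $b_i\to0$.

On $y>0$, the function (A.5) converges to $e^{-\sigma_iy}$ in $L^1$, by dominated convergence. On $-R\le y\le0$, we have $G(R+y)/G(R)\ge e^{R|y|/2}\ge R|y|/2$. There (A.5) is eventually at most $2\exp\{(2\sigma_i-R/2)|y|\}$, whose integral tends to zero. On $y<-R$, its first factor is at most $2e^{-\xi/4}=2e^{-2r}$, while the second has integral at most $\exp\{3r/2+o(r)\}$. This part also vanishes.

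Both joint distributions are therefore within $o(1)$ in total variation of the law $E_R$ of $(R+e_1,\ldots,R+e_N)$, where the $e_i$ are independent exponentials with rates $\sigma_i$. Their mean effects differ by $2r$, so

$$
E_R(\operatorname{diam}C>r)\ge1-2\alpha-o(1).
$$

Choose $T$, not depending on $r$, such that $E_R$ gives probability at most $1/2-\alpha$ to the complement of the cube $[R,R+T]^N$. On this cube the density of $E_R$ is at most $\prod_i\sigma_i$, while the density of any fixed $P$ is uniformly $r^{-\nu+o(1)}$. Hence

$$
P(\operatorname{diam}C>r)\ge r^{-\nu+o(1)}\{1/2-\alpha-o(1)\}.\qquad∎
$$
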